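\documentclass[twoside,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\NAE}{NAE}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cA{\mathcal{A}}
\def\cF{\mathcal{F}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\eps{\varepsilon}

\begin{document}

\noindent {\LARGE Resolving Intersections: Two Surfaces Are Easy, Three Are Hard}

\bigskip
\noindent
We study the clustering of points sampled near smooth surfaces, with no assumption on how the surfaces intersect. For two surfaces, we give a polynomial-time algorithm that describes all the partitions compatible with the data, up to a constant factor in the bounds on smoothness, noise and sampling gaps. It is nearly optimal on each individual data set, and it leads to a consistent method whenever the two surfaces are determined by their union. For three surfaces in $\R^3$, no such algorithm exists unless $\mathrm{NP}=\mathrm{RP}$. In fact, we construct configurations where the data determine almost all the labels, and yet no polynomial-time method does better than random guessing.
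\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}
\label{sec:intro}

In multi-manifold clustering, one observes points lying near a few surfaces and has to tell which point comes from which surface. When the surfaces are well separated, distances between points are enough. When they intersect and have the same dimension, the correct partition is singled out by the fact that each cluster continues smoothly through the intersection.

\citet*{ALZ} turned this principle into a theorem. They showed that comparing local covariances separates two $C^2$ surfaces that meet at a positive angle along a set of positive reach. They restricted attention to two surfaces, expecting no essential new difficulty where three or more meet. Guarantees have since been obtained for other methods and settings \citep{WSL,GHL,CLN,CL}. These are again sufficient conditions, for surfaces that meet at an angle.

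The underlying question has remained open: \emph{when does smoothness determine the clusters, and can they then be found efficiently?} The angle is not the answer. Two spheres touching at a point meet at angle zero and are easily told apart. The curves $y=\pm x^2$ also meet at angle zero, but their union is that of the curves $y=\pm x|x|$, which obey the same curvature bound. Whether this ambiguity can be lifted depends on what the curves do elsewhere. With a finite sample, moreover, surfaces may be indistinguishable from tangent ones along a set of essentially arbitrary shape.

Our contribution is to settle the question, up to constant factors, for two surfaces, and to show that the answer changes for three. Call a partition admissible if it could have come from surfaces with prescribed smoothness, sampled with prescribed noise and gaps.

For two surfaces, we compute a system of equations, each stating that two points have the same label or different labels. Every admissible partition solves the system. Conversely, every solution is admissible once the prescribed bounds are relaxed by a factor that depends only on the intrinsic dimension. So whatever the algorithm asserts is true, and whatever it leaves undecided cannot be decided from the relaxed bounds by any method. The surfaces may cross, be tangent, or coincide on any set.

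For three surfaces, we construct smooth tori in $\R^3$ whose union splits into three surfaces in only one way, and for which a sample of polynomial size determines 99\% of the labels. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method gets 34\% of the labels right on these configurations, whatever polynomial number of points it is given. Gaps between statistics and computation in clustering are usually studied in high dimensions and for restricted classes of algorithms \citep{EGV}. This one occurs in dimension three and rests on a standard worst-case assumption.

Section~\ref{sec:algo} presents the algorithm, and Section~\ref{sec:math} states the results. Section~\ref{sec:discussion} discusses their limitations. The proofs are in Section~\ref{sec:proofs}.

\section{The methodology}
\label{sec:algo}

\subsection{Some precedents}

The closest work is that of \citet{ALZ}. From it we take the plan of estimating tangent subspaces, setting aside the points where the estimate is unreliable, and extracting connected components. In place of PCA we search for thin slabs filled with data, in the spirit of \citet{ACL} and \citet{AB}. The latter authors allow arbitrary intersections, but they group the points by dimension and do not separate surfaces of equal dimension.

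We compare pairs of points through the characterization of the reach due to \citet{Fed}, which \citet{AKC} use for estimating the reach. The result is a signed graph in the sense of \citet{Har}. Asking for conditions that are necessary and sufficient up to a constant factor is the point of view of \citet{FK} on interpolation. For a single manifold, this program was carried out by \citet{FIKLN}, whose theorem we use.

The hardness proof draws on the duality between flows and colorings \citep{Tut} and on crossover gadgets for planar three-coloring \citep{GJS}. Reductions to that problem that preserve uniqueness were found by \citet{Bar}. We give a direct one because we need to control the layout. Encoding a witness so that it is hard even to approximate is an idea of \citet{KS} and \citet{FLN}, and we decode one bit at a time as in \citet{GL}.

\subsection{Our algorithm}

We observe $x_1,\dots,x_n\in\R^D$ near two surfaces of dimension $d<D$. The algorithm takes a bound $\kappa$ on the inverse of their reach, and a resolution $r$. For linear subspaces $T,T'$ of dimension $d$, we write $\|T-T'\|$ for the operator norm of the difference of their orthogonal projections. It equals the maximum of $\dist(u,T')$ over unit vectors $u\in T$. We let $[n]=\{1,\dots,n\}$, and often identify a data point with its index. The constants $C_1,C_2,C_3$ in Algorithm~\ref{alg} depend only on $d$ and are fixed in Section~\ref{sec:tangent}.

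\begin{algorithm}[htb]
\caption{\quad Clustering by Rejection and Continuation}
\label{alg}
\medskip
{\bf Input:} data points $x_1,\dots,x_n$; dimension $d$; parameters $\kappa,r>0$.

\medskip
{\bf Steps:}
\begin{enumerate}
\item[\bf 1:] For each $i$, consider the $d$-dimensional subspaces $T$ spanned by $d$ vectors $x_j-x_i$ of norm at most $7dr$. Say that $T$ \emph{passes} if each point of an $r$-net of the disc of radius $64r$ around $x_i$ in $x_i+T$ is within $3r$ of a data point lying within $C_1\kappa r^2$ of $x_i+T$. Let $T_i$ be any subspace that passes.
\item[\bf 2:] Set $i$ aside if some $T$ that passes at $i$ has $\|T-T_i\|>C_2\kappa r$. Let $R$ be the set of remaining points.
\item[\bf 3:] For $i,j\in R$, say that $i$ \emph{rejects} $j$ if
\[
\dist(x_j,\,x_i+T_i)>C_3\kappa\,(\|x_j-x_i\|^2+r^2).
\]
Call $i\in R$ \emph{quiet} if it rejects no point within distance $\lambda:=2000r$.
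\item[\bf 4:] Extract the connected components of the graph joining quiet points at distance at most $13r$. Call a component \emph{rigid} if one of its points rejects some point.
\item[\bf 5:] Return the equations ``$\ell_i\ne\ell_j$'' for $i$ rejecting $j$, and ``$\ell_i=\ell_j$'' for $i,j$ in the same rigid component. Their set of solutions in $\{1,2\}^n$ is denoted by $\cA$.
\end{enumerate}
\end{algorithm}

The equations are solved by a graph search. They divide the data into blocks, each split into two sides, and $\cA$ consists of all the ways of choosing which side of each block gets label~1.

\subsection{Comparison with closely related methods}

Methods based on affinities respond to incompatible tangents by deleting an edge. We record the stronger fact that the two points have different labels. We are also more cautious about positive edges. A region that looks like a single smooth piece may contain both surfaces, lying on top of each other, and joining its points would merge the clusters. Step~4 joins them only if one of them rejects some point, which turns out to certify that a single surface is present.

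\section{Mathematical Analysis}
\label{sec:math}

\subsection{Generative model}

By a surface we mean a nonempty, compact, $d$-dimensional $C^1$ submanifold of $\R^D$, without boundary and with positive reach. Recall that the reach is the supremum of the $t$ such that every point within distance $t$ has a unique nearest point on the surface. Let $\cS_d(\kappa)$ be the class of surfaces with reach at least $1/\kappa$, and let $T_S(s)$ be the tangent subspace of $S$ at $s$.

Given $S_1,\dots,S_K\in\cS_d(\kappa)$, define
\[
I_k=\{i:\dist(x_i,S_k)\le\kappa r^2\}.
\]
The surfaces form a \emph{$(\kappa,r)$-fit} to the data if the sets $I_k$ cover $[n]$ and, for each $k$, every point of $S_k$ is within $r$ of a point of $I_k$. A labeling $\ell\in[K]^n$ is \emph{admissible} if there is such a fit with $i\in I_{\ell_i}$ for all $i$. Let $\cL(\kappa,r)$ be the set of admissible labelings, and $\cL^c(\kappa,r)$ the subset obtained with connected surfaces. Both sets increase with $\kappa$ and $r$. The misclustering rate $\err(\hat\ell,\ell)$ is the fraction of indices where two labelings differ, minimized over permutations of the labels.

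In the model of \citet{ALZ}, the points are independent and $x_i=s_i+z_i$, with $s_i$ uniform on $S_1\cup\dots\cup S_K$ and $\|z_i\|\le\tau$. The true label of $x_i$ is the index of a surface containing $s_i$. Let $V$ be the sum of the volumes of the surfaces, and take
\begin{equation}\label{r}
r=\max\big\{(\tau/\kappa)^{1/2},\ C_0(V\log(n)/n)^{1/d}\big\},
\end{equation}
where $C_0$ is a large constant depending on $d$. If $K\le3$ and $\kappa r$ is small enough, then with probability at least $1-1/n$ the true surfaces form a $(\kappa,r)$-fit, and the true labeling is admissible (Lemma~\ref{lem:sample}).

\subsection{Performance guarantees for two surfaces}

\begin{thm}\label{thm:two}
Let $K=2$. There is a constant $C$, depending only on $d$, such that the following holds whenever $\kappa r\le1/C$. On any data set that has a $(\kappa,r)$-fit, Algorithm~\ref{alg} uses $O(n^{d+2}D)$ arithmetic operations, and
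\begin{equation}\label{sandwich}
\cL(\kappa,r)\subset\cA\subset\cL(C\kappa,Cr).
\end{equation}
If there is a fit by connected surfaces of total volume $V$, then $O(2^{C\kappa^dV}n^2D)$ further operations produce a list of systems of the same form, whose solutions together make up a set $\cA^c$ with
\begin{equation}\label{sandwichc}
\cL^c(\kappa,r)\subset\cA^c\subset\cL^c(C\kappa,Cr).
\end{equation}
\end{thm}

Thus the relation between two points of the same block is forced by the data. On the other hand, every combination of swaps of the blocks is realized by an actual pair of surfaces. The triangle inequality for $\err$ immediately gives an optimality property that holds data set by data set.

\begin{cor}\label{cor:opt}
Under the conditions of Theorem~\ref{thm:two}, every $\hat\ell\in\cA$ satisfies
\[
\max_{\ell\in\cL(\kappa,r)}\err(\hat\ell,\ell)\le2\,\min_{\tilde\ell\in\{1,2\}^n}\ \max_{\ell\in\cL(C\kappa,Cr)}\err(\tilde\ell,\ell).
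\]
The same holds with $\cA^c$ and $\cL^c$.
\end{cor}

In the generative model, identifiability is all that is needed for consistency.

\begin{cor}\label{cor:cons}
Fix connected $S_1,S_2\in\cS_d(\kappa)$ with $\vol(S_1\cap S_2)=0$, and suppose that no other pair of connected surfaces has the same union. Let $n\to\infty$ and $\tau\to0$, with $r$ as in \eqref{r}. Then the largest misclustering rate of a labeling in $\cA^c$ tends to zero in probability.
\end{cor}

The uniqueness assumption cannot be dropped, since two pairs with the same union generate the same data when $\tau=0$. Here is also a geometric condition that is easy to check.

\begin{cor}\label{cor:geo}
There are constants $C,C'$, depending only on $d$, such that the following holds when $\kappa r\le1/C'$. Let $(S_1,S_2)$ be a $(\kappa,r)$-fit by connected surfaces that intersect, with some point of $S_1$ at distance at least $r$ from $S_2$. Let $Z_k$ be the set of $s\in S_k$ such that the other surface has a point within $C\kappa r^2$ of $s$ with tangent subspace within $C\kappa r$ of $T_{S_k}(s)$. Suppose $S_1\setminus Z_1$ and $S_2\setminus Z_2$ are connected. Then, up to a global swap, every labeling in $\cA$ is correct at all the points that are not within $C'\kappa r^2$ of both surfaces.
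\end{cor}

Under the assumptions of \citet[Th.~1]{ALZ}, the sets $Z_k$ are empty for small $r$. By their Lemma~18, errors then occur only within distance $O(\tau+(\log(n)/n)^{2/d})$ of the intersection. The corresponding distance in their theorem is at least of order $\tau+(\log(n)/n)^{1/d}$.

\subsection{A computational barrier for three surfaces}

We now take $K=3$, $d=2$ and $D=3$. We allow a noise level $\tau=2^{-n}$, only so that the data can be written with $O(n)$ binary digits per coordinate. Random guessing has a misclustering rate of about $2/3$.

\begin{thm}\label{thm:three}
There is an absolute constant $\kappa_0$ such that the following holds. Fix $\eps\in(0,1/10)$ and an integer $m\ge2$. There are $c>0$ and, for all large $N$, a finite family $\cF_N$ of triples of connected $C^\infty$ surfaces in $\cS_2(\kappa_0)$, with these properties.
\begin{enumerate}
\item[(i)] Each surface is the normal graph, over a fixed torus, of a function with $C^m$ norm at most $\eps$. It meets the other two in a set of area zero, and all but a fraction $\eps$ of its area is at distance at least $c$ from them. No other triple of surfaces has the same union.
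\item[(ii)] Suppose $n\ge N^{2m+5}$ points are sampled from a triple in $\cF_N$, and let $r$ be as in \eqref{r} with $\kappa=\kappa_0$. With probability at least $1-2/n$, the true labeling is in $\cL(\kappa_0,r)$, and every labeling in $\cL(\sqrt N\kappa_0,\sqrt Nr)$ has misclustering rate at most $\eps$.
\item[(iii)] Let $p\ge2m+5$ be any integer. Suppose that a randomized polynomial-time algorithm, given $n=N^p$ points, has misclustering rate at most $2/3-\eps$ with probability at least $2/3$, for all large $N$, all triples in $\cF_N$ and any noise of level $2^{-n}$. Then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{thm}

By (ii), a method with unlimited time only has to return an admissible labeling. Together, (ii) and (iii) exclude an analog of Theorem~\ref{thm:two}, even with a loss that is a small power of $n$. In these configurations, most of the data lie on a bounded number of well-separated patches. The difficulty is to decide which patch continues into which through the thin region where the surfaces meet.

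Requiring the angles to be nonzero does not help. By Sard's theorem, translations of size at most $2^{-n-1}$ make the surfaces pairwise transversal, and in the proof of (iii) they can be absorbed in the noise. Of course, the resulting angles are far below the resolution of the data.

\section{Discussion}
\label{sec:discussion}

With two surfaces, the constraints that smoothness places on the labels are linear equations modulo~2, up to constants. With three, they can simulate any Boolean circuit. So the expectation that multiway intersections raise no new difficulty, reasonable when the angles are bounded below, fails in general.

The optimality in Theorem~\ref{thm:two} is relative to the notion of a fit, which only uses bounds on the reach, the noise and the gaps. The relaxed fits may move the points by an amount of order $\kappa r^2$ even when $\tau=0$. A method that knows the law of the noise or the sampling density, or that assumes more derivatives, may be able to decide more. We have not treated these settings, nor surfaces with boundary. The constants in Algorithm~\ref{alg} were chosen for the proofs, and we have not tested it numerically.

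Theorem~\ref{thm:three} is a worst-case statement, and the construction uses three surfaces that are tangent along a network of curves. We do not know the complexity of the problem for three curves of bounded length, or when no more than two surfaces are nearly tangent at any one place.

\section{Proofs}
\label{sec:proofs}

In Sections~\ref{sec:prelim} and~\ref{sec:prooftwo} we rescale so that $\kappa=1$. The letter $C$ denotes a constant that may change from line to line and, unless stated otherwise, depends only on $d$. We always assume that $r$ is small enough in terms of these constants.

\subsection{Preliminaries}
\label{sec:prelim}

\subsubsection{Surfaces and their tangent subspaces}

\begin{lem}\label{lem:reach}
There is an absolute constant $A\ge1$ such that, for $S\in\cS_d(1)$ and $s,s'\in S$:
\begin{enumerate}
\item[(a)] $\dist(s'-s,T_S(s))\le\frac12\|s'-s\|^2$;
\item[(b)] $\|T_S(s)-T_S(s')\|\le A\|s-s'\|$;
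\item[(c)] if $\|s-s'\|\le1$, then $s$ and $s'$ are joined by a path in $S$ of length at most $2\|s-s'\|$;
\item[(d)] $|\dist(y,s+T_S(s))-\dist(y,S)|\le A\|y-s\|^2$ for all $y\in\R^D$.
\end{enumerate}
Conversely, a compact $C^1$ submanifold without boundary that satisfies (a) for all $s,s'$, with $\kappa/2$ in place of $1/2$, has reach at least $1/\kappa$.
\end{lem}

\begin{proof}
Part (a) and the converse are \citep[Th.~4.18]{Fed}, and (b) and (c) are in \citep{BLW}. For (d), note that a point of $S$ nearest to $y$ is within $2\|y-s\|$ of $s$. Hence (a) gives one inequality. For the other, it suffices to treat $y=s+u$ with $u\in T_S(s)$ and $y\notin S$. Let $p\in S$ be nearest to $y$. The unit vector $\nu$ along $y-p$ is normal to $S$ at $p$. So $\|y-p\|=\langle s-p,\nu\rangle+\langle u,\nu\rangle$ is at most a multiple of $\|u\|^2$, by (a) and (b).
\end{proof}

In a ball of fixed radius around each of its points, $S\in\cS_d(1)$ is the graph of a function with uniformly Lipschitz gradient. We use two standard consequences. First, a ball of radius $t\le1$ centered on $S$ contains a piece of $S$ of volume at least $t^d/C$. Second, by the Arzel\`a--Ascoli theorem and Lemma~\ref{lem:reach}, the connected members of $\cS_d(\kappa)$ in a given closed ball form a compact set for the Hausdorff distance.

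\begin{lem}\label{lem:sample}
In the generative model with $K\le3$ and $r$ as in \eqref{r}, the true surfaces form a $(1,r)$-fit with probability at least $1-1/n$.
\end{lem}

\begin{proof}
Take a maximal $(r/4)$-separated subset of each $S_k$. If $C_0$ is large, it has at most $CV/r^d\le n$ points, and the part of $S_k$ within $r/4$ of any of them has probability at least $r^d/(CV)\ge3\log(n)/n$. By the union bound, all these parts contain some $s_i$ with probability at least $1-3/n^2$. We conclude using $\tau\le r^2\le r/2$.
\end{proof}

\subsubsection{Planes filled with data}

\begin{lem}\label{lem:affine}
Let $\Lambda_1,\dots,\Lambda_K$ be vector-valued affine maps on a closed ball $B\subset\R^d$ of radius $\rho$. Suppose that every closed ball of radius $4^{-K}\rho$ in $B$ contains a point where $\min_k\|\Lambda_k\|\le\delta$. Then, for some $k$, we have $\|\Lambda_k\|\le2\delta$ on a ball of radius $4^{1-K}\rho$ in $B$. In particular, the linear part of $\Lambda_k$ has norm at most $2\cdot4^{K-1}\delta/\rho$.
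\end{lem}

\begin{proof}
Let $B_0=B$. Given $B_{k-1}$, let $\|\Lambda_k\|$ attain its maximum $m_k$ over $B_{k-1}$ at $u_k$, and put $B_k=\frac34u_k+\frac14B_{k-1}\subset B_{k-1}$. On $B_k$ we have $\|\Lambda_k\|\ge\frac34m_k-\frac14m_k$. The assumption, applied to $B_K$, gives $m_k\le2\delta$ for some $k$.
\end{proof}

The next result says that a plane filled with data is nearly tangent to one of the surfaces, however these intersect.

\begin{lem}\label{lem:rigid}
Let $S_1,\dots,S_K$ be a $(1,r)$-fit with $K\le3$, and let $\rho=4^{K+1}r$. Let $x+T$ be an affine $d$-plane. Suppose that each of its points within $\rho$ of $x$ is within $4r$ of a data point lying within $br^2$ of $x+T$. Then there are $k$ and $s\in S_k$ with
\[
\|x-s\|\le Cr^2,\qquad\|T-T_{S_k}(s)\|\le Cr,
\]
where $C$ depends only on $b$.
\end{lem}

\begin{proof}
For each surface that has a point $s_k$ within $2\rho$ of $x$, let $\Lambda_k(u)$ be the component of $x+u-s_k$ orthogonal to $T_{S_k}(s_k)$, for $u\in T$ with $\|u\|\le\rho$. Any ball of radius $4r$ in this disc contains the projection $u$ of $x_j-x$, for some data point $x_j$ as in the statement. If $j\in I_k$, then $\Lambda_k$ is defined and $\|\Lambda_k(u)\|\le(b+1)r^2+8\rho^2$ by Lemma~\ref{lem:reach}(a). Lemma~\ref{lem:affine} therefore gives a $k$ with $\|T-T_{S_k}(s_k)\|\le Cr$ and $\|\Lambda_k(0)\|\le Cr^2$. Take $s\in S_k$ nearest to $x$, and apply Lemma~\ref{lem:reach}(b,d).
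\end{proof}

\subsubsection{Building a surface}

We use the following part of \citep[Th.~2]{FIKLN}. Let $X\subset\R^D$ and $0<\delta<\rho/C$. Suppose that through each $x\in X$ there is an affine $d$-plane $H$ such that $X\cap B(x,\rho)$ and $H\cap B(x,\rho)$ are within Hausdorff distance $\delta$, where $B(x,\rho)$ is the ball of radius $\rho$ around $x$. Then there is a closed smooth $d$-dimensional submanifold within Hausdorff distance $5\delta$ of $X$, with second fundamental form bounded by $C\delta/\rho^2$ and reach at least $\rho/3$. The constants depend only on $d$. We need a version in which the reach does not degenerate with $\rho$.

\begin{lem}\label{lem:glue}
Let $Y$ be a nonempty finite set with an affine $d$-plane $H_y=y+T_y$ through each $y\in Y$. Let $L\ge1$ and $L\rho\le1/C$, and suppose that:
\begin{enumerate}
\item[(G1)] $\dist(y',H_y)\le L(\|y-y'\|^2+\rho^2)$ for all $y,y'\in Y$;
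\item[(G2)] for all $y\in Y$, every point of $H_y$ within $4\rho$ of $y$ is within $\rho$ of $Y$.
\end{enumerate}
Let $D_y$ be the disc of radius $2\rho$ around $y$ in $H_y$. Then some $S\in\cS_d(CL)$ is within Hausdorff distance $CL\rho^2$ of $X=\bigcup_yD_y$.
\end{lem}

\begin{proof}
Fix $y,y'\in Y$, and consider the disc of radius $4\rho$ around $y'$ in $H_{y'}$. By (G2), each ball of radius $\rho$ in this disc contains the projection of some $y''\in Y$ within $4\rho$ of $y'$. By (G1), $y''$ is within $CL(\|y-y'\|^2+\rho^2)$ of both $H_y$ and $H_{y'}$. Lemma~\ref{lem:affine} with $K=1$ gives
\begin{equation}\label{discs}
\dist(z,H_y)\le CL(\|y-y'\|^2+\rho^2)\quad\text{for all }z\in H_{y'}\text{ with }\|z-y'\|\le4\rho.
\end{equation}
Let $\delta$ be the value of this bound when $\|y-y'\|=5\rho$.

Take $x\in D_y$. By \eqref{discs}, any point of $X\cap B(x,\rho)$ is within $\delta$ of its projection on $H_y$, which lies in $B(x,\rho)$. Conversely, any $z\in H_y\cap B(x,\rho-\delta)$ is within $\rho$ of some $y'\in Y$. Its projection on $H_{y'}$ lies in $D_{y'}$, and is within $\delta$ of $z$ by \eqref{discs} with $y$ and $y'$ exchanged. Hence the theorem just quoted applies with $2\delta$. It yields a compact $S$ within Hausdorff distance $10\delta$ of $X$, with reach at least $\rho/3$, whose geodesics have curvature at most $CL$.

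It remains to show that $\dist(q-p,T_S(p))\le CL\|q-p\|^2$ for $p,q\in S$. If $\|q-p\|\le\rho/3$, this holds because, by Lemma~\ref{lem:reach}(c) rescaled, $p$ and $q$ are joined by a geodesic of length at most $2\|q-p\|$. For the other pairs, choose $y$ with $\dist(p,D_y)\le10\delta$. By \eqref{discs},
\[
\dist(q,H_y)\le CL(\|q-p\|^2+\rho^2)\quad\text{for all }q\in S.
\]
Applying this to $p$ and to the endpoints of the geodesics of length $\rho$ from $p$, we get $\|T_S(p)-T_y\|\le CL\rho$. Therefore $\dist(q-p,T_S(p))\le CL(\|q-p\|^2+\rho^2)$ for all $q\in S$, which suffices when $\|q-p\|>\rho/3$.
\end{proof}

\subsection{Performance guarantees for Algorithm~\ref{alg}}
\label{sec:prooftwo}

Step~1 examines at most $n^{d+1}$ subspaces at a cost of $O(nD)$ each, and this dominates the running time.

Fix an arbitrary $(1,r)$-fit $(S_1,S_2)$. The output of the algorithm does not depend on this choice. Let
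\[
R_k=R\cap I_k,\qquad t_i=\max\{\dist(x_i,S_1),\dist(x_i,S_2)\}.
\]

\subsubsection{The tangent subspaces}
\label{sec:tangent}

\begin{lem}\label{lem:tangent}
If $C_1$ and then $C_2$ are chosen large enough, Step~1 is well defined and:
\begin{enumerate}
\item[(a)] for $i\in R_k$ and $y\in\R^D$,
\begin{equation}\label{key}
|\dist(y,x_i+T_i)-\dist(y,S_k)|\le C(\|y-x_i\|^2+r^2);
\end{equation}
\item[(b)] $t_i\le Cr^2$ for all $i\notin R$;
\item[(c)] every point of $S_k$ is within $6r$ of a point of $R_k$.
\end{enumerate}
\end{lem}

\begin{proof}
Take $i\in I_1$, say. Let $s$ be the point of $S_1$ nearest to $x_i$, and let $e_1,\dots,e_d$ be an orthonormal basis of $T^1=T_{S_1}(s)$. By Lemma~\ref{lem:reach}(d), for each $q\in[d]$ there is $j\in I_1$ such that $x_j-x_i$ is within $2r$ of $5dr\,e_q$. These $d$ vectors have norm at most $7dr$, form a matrix with smallest singular value at least $3dr$, and lie within $Cr^2$ of $T^1$. So their span $T$ satisfies $\|T-T^1\|\le Cr$. Each point of the disc in Step~1 is then within $2r$ of a point of $I_1$, which is within $Cr^2$ of $x_i+T$. Thus $T$ passes if $C_1$ is large. If $i\in R$, we get $\|T_i-T^1\|\le(C+C_2)r$, and (a) follows from Lemma~\ref{lem:reach}(d).

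In the rest of the proof, $C$ does not depend on $C_2$. Suppose $i\notin R$. Then some subspace that passes is at distance more than $C_2r/2$ from $T^1$. Apply Lemma~\ref{lem:rigid} to it. If $C_2$ is large, Lemma~\ref{lem:reach}(b) shows that the resulting surface is not $S_1$. So $S_2$ has a point within $Cr^2$ of $x_i$, which proves (b). Moreover, the tangent subspace $T^2$ of $S_2$ at that point satisfies $\theta:=\|T^1-T^2\|\ge C_2r/4$.

Take a unit vector $u\in T^1$ with $\dist(u,T^2)=\theta$. There is $j\in I_1$ with $x_j-x_i=3ru+w$, where $\|w\|\le2r$ and $\dist(w,T^1)\le Cr^2$. Hence
\[
\dist(x_j-x_i,T^2)\ge3r\theta-2r\theta-Cr^2\ge(C_2/4-C)r^2.
\]
If $j\notin R$, then (b) and Lemma~\ref{lem:reach}(a) bound the left side by $Cr^2$, a contradiction when $C_2$ is large. So every point of $I_1$ is within $5r$ of a point of $R_1$, and (c) follows.
\end{proof}

By \eqref{key}, we may fix $C_3\ge2$ so large that
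\begin{equation}\label{norej}
\text{no point of $R_k$ rejects a point of $R_k$, for $k=1,2$.}
\end{equation}

\begin{lem}\label{lem:flat}
Let $x+T$ be an affine $d$-plane, let $s$ be the point of $S_k$ nearest to $x$, and let $\max\{\|x-s\|,50r\}\le t\le1/(8A)$. Let $\delta$ be the largest distance to $x+T$ of a point of $R_k$ within $2t$ of $x$. Then
\[
\|x-s\|\le4(\delta+t^2),\qquad\|T-T_{S_k}(s)\|\le2(\delta+t^2)/t.
\]
\end{lem}

\begin{proof}
For $u\in T_{S_k}(s)$ with $\|u\|\le t$, let $\Lambda(u)$ be the component of $s+u-x$ orthogonal to $T$. If $\|u_0\|\le3t/4$, then $s+u_0$ is within $At^2+6r\le t/4$ of some $x_j$ with $j\in R_k$. This point is within $t$ of $s$, hence within $2t$ of $x$ and within $t^2$ of $s+T_{S_k}(s)$. So the projection $u$ of $x_j-s$ on $T_{S_k}(s)$ satisfies $\|u-u_0\|\le t/4$ and $\|\Lambda(u)\|\le\delta+t^2$. Lemma~\ref{lem:affine} with $K=1$ gives the second bound, as well as $\|\Lambda(0)\|\le2(\delta+t^2)$. Since $s-x$ is orthogonal to $T_{S_k}(s)$, its component along $T$ has norm at most $t\,\|T-T_{S_k}(s)\|$. The first bound follows.
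\end{proof}

\subsubsection{Quiet points}

Let $c_0=\min\{1/(40C_3),1/(8A)\}$.

\begin{lem}\label{lem:quiet}
Suppose $i$ is quiet, $t_i\le c_0$, and $i$ rejects no point within distance $2t_i$. Then $t_i\le Cr^2$ and $i$ rejects no point at all.
\end{lem}

\begin{proof}
Let $t=\max\{t_i,50r\}$, so that $i$ rejects no point within $2t$. Apply Lemma~\ref{lem:flat} to $x_i+T_i$ and to each of the two surfaces. We have $\delta+t^2\le C_3(4t^2+r^2)+t^2\le5C_3t^2$, and so $t_i\le20C_3t^2\le t/2$. This forces $t=50r$. Hence $t_i\le50000\,C_3r^2$, and $T_i$ is within $500\,C_3r$ of the tangent subspace of either surface at its point nearest to $x_i$.

Now take $j\in R_k$ with $h=\|x_j-x_i\|>\lambda$. The points of $S_k$ nearest to $x_i$ and $x_j$ are at most $1.1h$ apart. By Lemma~\ref{lem:reach}(a),
\[
\dist(x_j,x_i+T_i)\le r^2+t_i+\tfrac12(1.1h)^2+550\,C_3rh\le h^2+\tfrac12C_3h^2\le C_3h^2.
\]
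So $i$ does not reject $j$.
\end{proof}

The lemma applies to every quiet point with $t_i\le\lambda/2=1000r$. Consequently, a quiet point is of one of two types:
\begin{itemize}
\item \emph{double}, if $t_i\le Cr^2$, in which case it rejects no point;
\item \emph{single}, if $t_i>1000r$.
\end{itemize}
Since $|t_i-t_j|\le\|x_i-x_j\|$, all the points of a component in Step~4 have the same type. A rigid component consists of single points.

\begin{lem}\label{lem:chain}
Let $i,j\in R_k$ with $h=\|x_i-x_j\|\le1/2$ and $t_j\ge2h+2\lambda$. Then $i$ and $j$ are quiet and in the same component.
\end{lem}

\begin{proof}
Join the points of $S_k$ nearest to $x_i$ and $x_j$ by a path as in Lemma~\ref{lem:reach}(c). Mark points along it at spacing at most $r$, and replace each by a point of $R_k$ within $6r$. This gives a chain from $x_j$ to $x_i$, with steps at most $13r$, that stays within $2h+7r$ of $x_j$. Its points are at distance more than $\lambda+r^2$ from the other surface, so they are quiet by \eqref{norej}.
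\end{proof}

\subsubsection{Every admissible labeling is a solution}

Suppose $i\in I_{\ell_i}$ for all $i$. If $i$ rejects $j$, then $\ell_i\ne\ell_j$ by \eqref{norej}. A single point belongs to exactly one $I_k$, and so does any point within $13r$ of it, with the same $k$. Hence $\ell$ is constant on each rigid component. As the fit was arbitrary, $\cL(1,r)\subset\cA$.

\subsubsection{Every solution is admissible}
\label{sec:complete}

Let $F$ be the union of the components that are not rigid. It contains all the double points. For $\ell\in\cA$ and $a\in\{1,2\}$, define
\[
Y_a(\ell)=F\cup\{i\in R:\ell_i=a\}.
\]
This set is nonempty, since $F=R$ if there is no rejection, and both labels occur in $R$ otherwise. A point of $R$ that is not quiet has a point with the other label within $\lambda$. Therefore
\begin{equation}\label{both}
\text{every $j\in R$ outside the rigid components is within $\lambda$ of both $Y_1(\ell)$ and $Y_2(\ell)$.}
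\end{equation}
We check that Lemma~\ref{lem:glue} applies to $Y_a=Y_a(\ell)$, with the planes $x_i+T_i$, $\rho=2\lambda$ and $L=C$.

\smallskip\noindent
\emph{Condition (G1).} Take $i,j\in Y_a$. If $i\in F$, or if neither point is in $F$, then $i$ does not reject $j$, which is the required bound. Suppose instead that $j\in F$, and let $i\in R_k$. Since $j$ rejects no point, Lemma~\ref{lem:quiet} gives $t_j\le Cr^2$ or $t_j>c_0$. So $\dist(x_j,S_k)$ is either at most $Cr^2$ or more than $c_0$. In the first case we use \eqref{key}. In the second, $\|x_i-x_j\|\ge c_0/2$, and the bound holds trivially with $L=2/c_0$.

\smallskip\noindent
\emph{Condition (G2).} Take $i\in Y_a$, with $i\in R_1$ say, and $y\in x_i+T_i$ within $4\rho$ of $x_i$. By Lemma~\ref{lem:tangent}(a,c), some $j\in R_1$ is within $7r$ of $y$, and hence within $5\rho$ of $x_i$. By \eqref{both}, we may assume that $j$ is in a rigid component, and so is single. We show that $i\notin F$ and $\ell_j=\ell_i$, which implies $j\in Y_a$.

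If $t_j\ge11\rho$, this follows from Lemma~\ref{lem:chain}. Otherwise $1000r<t_j<11\rho$. Apply Lemma~\ref{lem:flat} to $x_j+T_j$ and $S_2$, with $t=t_j$. It gives $q\in R_2$ within $22\rho$ of $x_j$ with
\[
\dist(x_q,x_j+T_j)\ge t_j/4-t_j^2\ge r.
\]
Using \eqref{key} at $j$ and then at $i$, we also get $\dist(x_q,x_i+T_i)\ge r-Cr^2$. At these distances, the threshold in Step~3 is at most $Cr^2$. So both $i$ and $j$ reject $q$. Hence $i\notin F$, and $\ell_i=\ell_j$ because there are only two labels.

\smallskip
Let $S_a(\ell)\in\cS_d(C)$ be the surface given by Lemma~\ref{lem:glue}. The points of $Y_a$ are within $Cr^2$ of it, and each of its points is within $3\rho$ of $Y_a$.

Finally, take $i\notin R$. By Lemma~\ref{lem:tangent}(b,c), some $j\in R$ within $7r$ of $x_i$ has $t_j\le8r$, and so is not single. By \eqref{both}, for either value of $a$ there is $q\in Y_a$ within $\rho$ of $x_i$. Since $t_i\le Cr^2$, \eqref{key} shows that $x_i$ is within $Cr^2$ of the disc of radius $2\rho$ around $x_q$ in $x_q+T_q$. So it is within $Cr^2$ of $S_a(\ell)$.

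Thus $(S_1(\ell),S_2(\ell))$ is a $(C,Cr)$-fit for which $\ell$ is admissible. This proves \eqref{sandwich}.

\subsubsection{Connected surfaces}

Call a finite set $\gamma$-connected if the graph joining its points at distance at most $\gamma$ is connected.

\begin{lem}\label{lem:anchor}
If $S_1$ and $S_2$ are connected and come within $c_0/2$ of each other, then every component of single points is rigid.
\end{lem}

\begin{proof}
Suppose a component of single points, contained in $R_1$ say, is not rigid. By Lemma~\ref{lem:quiet}, all its points have $t_i>c_0$. By Lemma~\ref{lem:chain}, it contains every point of $R_1$ within $13r$ of it. Since $S_1$ is connected, $R_1$ is $13r$-connected, so the component is all of $R_1$. Then the surfaces are at least $c_0-6r$ apart, a contradiction.
\end{proof}

Let $1/C_*$ be the lower bound on the reach of the surfaces $S_a(\ell)$. Distinct connected components of such a surface are at least $2/C_*$ apart. Let $\gamma=\min\{c_0,1/C_*\}/10$.

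For a connected fit, $I_1$ and $I_2$ are $\gamma$-connected. So if the data set is not, these are its two pieces, and we let $\cA^c$ consist of the two corresponding labelings. Otherwise, Lemma~\ref{lem:anchor} applies to every connected fit, and we define
\[
\cA^c=\{\ell\in\cA:\ Y_1(\ell)\text{ and }Y_2(\ell)\text{ are $\gamma$-connected}\}.
\]
Since $S_a(\ell)$ and $Y_a(\ell)$ are within Hausdorff distance $Cr$, the former is connected exactly when the latter is $\gamma$-connected. This gives the second inclusion in \eqref{sandwichc}.

For the first, let $\ell$ be admissible for the connected fit $(S_1,S_2)$. By Lemma~\ref{lem:anchor}, $F$ consists of double points, so $Y_a(\ell)$ lies within $Cr^2$ of $S_a$. Conversely, each point of $S_a$ is within $6r$ of some $j\in R_a$. Either $j$ is single, and then $\ell_j=a$, or \eqref{both} applies. So $Y_a(\ell)$ is within Hausdorff distance $Cr$ of $S_a$, and is $\gamma$-connected.

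To compute $\cA^c$, let $J$ be a maximal $\gamma$-separated subset of $R$, so that $|J|\le CV$. We claim that, for $\ell\in\cA$, membership in $\cA^c$ depends only on the labels in $J$. It then suffices to try the $2^{|J|}$ labelings of $J$, testing one solution for each.

Suppose $\ell,\ell'\in\cA$ agree on $J$. Take $i\in Y_a(\ell)$ and $j\in J$ within $\gamma$ of it. If $j\in F$, or if $j$ rejects a point within $6\gamma$, then $Y_a(\ell')$ has a point within $7\gamma$ of $x_i$. Otherwise $j$ is in a rigid component, and $t_j>3\gamma$ by Lemma~\ref{lem:quiet}. Then $i$ and $j$ belong to the same $R_k$, and to the same component by Lemma~\ref{lem:chain}. So $\ell'_j=\ell_j=\ell_i=a$, and $j\in Y_a(\ell')$. By symmetry, $S_a(\ell)$ and $S_a(\ell')$ are within Hausdorff distance $8\gamma<1/C_*$, so one is connected exactly when the other is. This proves the claim and completes the proof of Theorem~\ref{thm:two}. \qed

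\subsubsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:cons}]
On the event of Lemma~\ref{lem:sample}, each $\ell\in\cA^c$ is admissible for a pair of connected surfaces in $\cS_d(C)$ whose union is within Hausdorff distance $Cr$ of $S_1\cup S_2$. Fix $\delta>0$. By compactness and the uniqueness assumption, once $r$ is small, any such pair is within Hausdorff distance $\delta$ of $(S_1,S_2)$, up to order. A misclustered point then has $s_i$ within $2\delta$ of both surfaces. The probability of this region tends to zero with $\delta$, and we conclude by the law of large numbers.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:geo}]
Write $b$ for the constant defining $Z_k$, and take $\ell\in\cA$ and $s\in S_1\setminus Z_1$. We claim that all the points of $R_1$ within $7r$ of $s$ have the same label. If $\dist(s,S_2)\ge3\lambda$, this follows from Lemmas~\ref{lem:chain} and~\ref{lem:anchor}. Otherwise, apply Lemma~\ref{lem:flat} to $s+T_{S_1}(s)$ and $S_2$, with $t=3\lambda$. As $s\notin Z_1$, and by Lemma~\ref{lem:reach}(d), we get $q\in R_2$ within $6\lambda$ of $s$ with
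\begin{equation}\label{witness}
\dist(x_q,S_1)\ge\tfrac14\max\{br^2,\dist(s,S_2)\}-Cr^2,
\end{equation}
where $C$ does not depend on $b$. If $b$ is large, \eqref{key} shows that all the points in question reject $q$, which proves the claim.

By Lemma~\ref{lem:tangent}(c), this common label is a locally constant function of $s$. So it is constant on $S_1\setminus Z_1$, and the same holds on $S_2\setminus Z_2$. To see that the two constants differ, choose $s\in S_1$ with $\dist(s,S_2)=r$. By \eqref{witness}, the point of $S_2$ nearest to $x_q$ is then outside $Z_2$, while $q$ is rejected by the points of $R_1$ near $s$. Finally, a point with $t_i>C'r^2$ belongs to some $R_k$, and its nearest point on $S_k$ is outside $Z_k$.
\end{proof}

\subsection{Hardness for three surfaces}

We prove Theorem~\ref{thm:three}. The labels are now taken in $\Z_3$, and are also called colors. Let $M=3^\mu$ be the smallest power of 3 with $M\ge48/\eps^2$, and let $v_1,\dots,v_M$ enumerate $\Z_3^\mu$.

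An \emph{instance} is a circuit with AND and NOT gates that computes, from its input $w$, a bit $\Phi(w)$ and a vector $u(w)\in\Z_3^\mu$. It is \emph{valid} if exactly one $w$ makes $\Phi(w)$ true, and we then write $u$ for the corresponding vector. The constructions below take polynomial time and apply to any instance. Only the final splitting into three surfaces needs a satisfying input.

\subsubsection{From circuits to colorings}

\emph{Equations.} We use unknowns with values $\pm1$: one for each input and gate, and a reference $t$. A gate is true when its unknown equals $t$. Given signs $x,y,z$, the equation $x+y+z+q=0$ in a new unknown $q$ has one solution if $x,y,z$ are not all equal, and none otherwise. Denote this equation by $\NAE(x,y,z)$.

A NOT gate with input $x$ and output $z$ is expressed by $\NAE(x,x,z)$. For an AND gate with inputs $x,y$, the output $z$ is the majority of $x,y,-t$, which is expressed by
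\[
\NAE(x,y,-z),\qquad\NAE(x,-t,-z),\qquad\NAE(y,-t,-z).
\]
For the gate $x$ that computes $\Phi$, we add $\NAE(x,x,-t)$. If the instance is valid, the system has exactly two solutions, which are opposite.

As the signs $s,s'$ vary, $s+s'+t$ takes all three values modulo 3. So, before forming the system, we can add gates $s_j,s_j'$, computed from $u(w)$, such that
\begin{equation}\label{incr}
s_j+s_j'+t\equiv t\,\langle u(w),v_j-v_{j-1}\rangle\pmod3,\qquad j\in[M],
\end{equation}
where $v_0=0$.

\smallskip\noindent
\emph{Orientations.} Call an orientation of a multigraph \emph{balanced} if the indegree and outdegree of each vertex agree modulo 3. At a vertex of degree 2 or 4 they must be equal, while a vertex of degree 3 must be a source or a sink.

For each unknown with $k$ occurrences, create a cycle of length $2k$ with vertices marked $+$ and $-$ alternately. For each equation $E$, create two vertices $E^+$ and $E^-$. For each occurrence of an unknown in $E$, with coefficient $\pm1$, take two unused vertices of its cycle with opposite marks. Join the one whose mark is the sign of the coefficient to $E^+$, and the other to $E^-$.

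In a balanced orientation, sources and sinks alternate around each cycle. Give the unknown the value $+1$ if its $+$ vertices are sources, and $-1$ otherwise. Then balance at $E^+$, or at $E^-$, is exactly the equation $E$. So balanced orientations correspond bijectively to solutions.

\smallskip\noindent
\emph{A plane drawing.} All degrees are at most 4, so the multigraph can be drawn along the lines of a square grid of polynomial size, with edges meeting only at their ends and at right-angle crossings. Since crossings are allowed, edges may be rerouted freely. Repeating equations if more edges are needed, we arrange that in some row of squares the $3M$ leftmost vertical edges carry
\[
s_1,s_1',t,\ s_2,s_2',t,\ \dots,\ s_M,s_M',t,
\]
in this order. This means that each of them points upward exactly when its unknown is $+1$.

To remove the crossings, refine the grid by a factor 4. At a crossing, placed at the origin, erase $\{0\}\times[-1,1]$ and draw the boundary of $[-1,1]^2$. This creates vertices of degree 3 at $(0,\pm1)$ and of degree 4 at $(\pm1,0)$. If the first two were both sources, or both sinks, the segment from $(-1,0)$ to $(1,0)$ would have to leave, or enter, both its ends. So one is a source and the other a sink. It follows that both the vertical and the horizontal line keep their directions across the square. Each of the four choices of directions extends to the inside in exactly one way, so the bijection is preserved.

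We now have a subgraph of an $N_0\times N_0$ grid, which we may assume avoids the boundary. Take any $N\ge N_0^2$. Stretch the special row by inserting $N-N_0$ copies of it. For each $j\in[M]$, stretch the column just to the right of the $(3j)$-th special edge by inserting $\lfloor(N-N_0)/M\rfloor$ copies. Pad on the right to get an $N\times N$ grid, and call the resulting subgraph $G$.

The stretched row and columns meet in rectangles $P_1,\dots,P_M$, which are horizontal translates of each other. They cover all but a fraction $O(N^{-1/2})$ of the grid. Their interiors avoid $G$, and their left sides carry $t$.

\smallskip\noindent
\emph{Colorings.} A \emph{coloring} assigns a color to each square of the grid, so that adjacent squares have different colors exactly when their common edge is in $G$. Orient each edge of $G$ so that the color on its right exceeds the color on its left by 1. The increments around a grid point sum to zero exactly when the orientation is balanced there. Hence every balanced orientation comes from exactly three colorings.

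For a valid instance there are therefore six colorings, which differ by a permutation of the colors. By \eqref{incr}, the color of $P_j$ is
\begin{equation}\label{color}
\alpha+t\langle u,v_j\rangle,
\end{equation}
where $\alpha$ is the common color of the boundary squares. We rescale the grid to $[0,1]^2$ and identify opposite sides, which does not change the set of colorings.

\subsubsection{From colorings to surfaces}

\emph{Cells and doors.} The \emph{cell} of a grid edge is the open tilted square having that edge as a diagonal. The cells tile $(\R/\Z)^2$. Each side of a cell lies in one square of the grid, and is shared with the cell of another edge of that square. The cells of the edges interior to $P_j$ form the $j$-th \emph{reservoir}, and they are connected through their sides.

Over each cell we will place three \emph{sheets}, numbered $0,1,2$. If the edge is in $G$, sheets 0 and 1 represent the two adjacent squares. Otherwise, sheet 0 represents both. Sheets of neighboring cells are joined by \emph{doors} on their common side. A \emph{simple} door joins one sheet of each cell. A \emph{full} door joins sheet $a$ to sheet $a$, for all three values of $a$. An \emph{assembly} is an assignment of colors to the sheets such that the three sheets of each cell have distinct colors, and joined sheets have the same color. We place the doors as follows.
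\begin{itemize}
\item Each side shared by two cells of the same reservoir gets a full door.
\item Every other side gets a simple door, joining the two sheets that represent the square containing that side.
\item Treating each reservoir as one node, choose a spanning forest of the adjacency graph of the cells whose roots are the cells of the edges of $G$. Make each reservoir a child of the cell of an edge on the left side of its rectangle. On one side between each child and its parent, add a second simple door. It joins sheet 1 of the child to a sheet of the parent not used by the first door. For a reservoir, we use the sheet that represents the square to the left of $P_j$.
\end{itemize}
By the first two rules, an assembly induces a coloring. Conversely, a coloring determines the colors of the sheets at the roots, and the third rule extends them to an assembly in exactly one way. So a valid instance has a unique assembly, up to a permutation of the colors. By \eqref{color}, sheet $a$ of any cell of the $j$-th reservoir has color
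\begin{equation}\label{sheetcolor}
\alpha+t\big(\langle u,v_j\rangle-a\big).
\end{equation}

\smallskip\noindent
\emph{Heights.} Let $\psi(x)=\exp(-1/(1-x^2))$ for $|x|<1$, and $\psi(x)=0$ otherwise. On a cell $\Omega$, use affine coordinates $(\xi,\zeta)\in(-1,1)^2$, and let $b_\Omega=\psi(\xi)\psi(\zeta)$. To a door on the side $\xi=1$, attach the bump
\[
e=\psi(8\xi-8)\,\psi(8\zeta\pm2),
\]
which extends symmetrically into the neighboring cell. Two doors on the same side get different signs, and the other sides are treated alike. These bumps have disjoint supports.

Remove from each $P_j$ a margin of two squares. On the remaining rectangle, let $\beta=c_1\psi(\xi)\psi(\zeta)$ in its own affine coordinates, where $c_1>0$ is small. Let $\beta=0$ elsewhere. The function $\beta$ vanishes on every cell that has a simple door. Sheet $a$ over $\Omega$ is given the height $N^{-m-1}g_{\Omega,a}$, where
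\[
g_{\Omega,a}=a\Big(N^{m+1}\beta+b_\Omega+\sum_{\text{full doors}}e\Big)+\sum_{\text{simple doors using sheet }a}e.
\]

Given an assembly, let $f_k$ be the function equal, on each cell, to the height of the sheet of color $k$. Because joined sheets have the same color, each bump appears in $f_k$ with the same coefficient on all of its support. So $f_k$ extends to a $C^\infty$ function on $(\R/\Z)^2$, with $\|f_k\|_{C^m}\le2\|\beta\|_{C^m}+O(1/N)$.

\smallskip\noindent
\emph{Surfaces.} Let $\Sigma\subset\R^3$ be the torus of revolution with radii 3 and 1. Parametrize it by $(\R/\Z)^2$ in the usual way, with the horizontal coordinate giving the rotation around the axis. The graph of a function $f$ is obtained by moving each point of $\Sigma$ by $f$ along the normal. If $\|f\|_{C^2}$ is below an absolute constant, then the graph is in $\cS_2(\kappa_0)$ for an absolute $\kappa_0\ge1$. Its area element is then within 10\% of that of $\Sigma$, and it meets the normal lines at an angle of at least $\pi/3$.

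We fix $c_1$, depending on $\eps$ and $m$, so that this applies to the $f_k$ and $\|f_k\|_{C^m}\le\eps$ for large $N$. Let $S_k$ be the graph of $f_k$. Let $\cF_N$ consist of the triples obtained from the valid instances with $N_0^2\le N$.

\smallskip\noindent
\emph{Separation of the sheets.} The jet of a function at a point is the pair formed by its value and its gradient. We claim that the three functions $g_{\Omega,a}$ have distinct jets at each point of $\Omega$. Where no bump of a simple door is positive, their values are distinct. Where such a bump $e$ is positive, the difference of two of them is $(a-a')b_\Omega$ or $b_\Omega\,(a-a'\pm e/b_\Omega)$. For a door on the side $\xi=1$, the ratio $e/b_\Omega$ has positive derivative in $\xi$ for $7/8<\xi<1$. So the difference and its gradient never vanish together. In particular, the surfaces intersect in sets of area zero.

Fix $\sigma\in(0,1/8)$, and let $Q_\Omega=[-1+\sigma,1-\sigma]^2\subset\Omega$. Measure jets in the coordinates of the cells. There is $\eta=\eta(\sigma)>0$, independent of $N$ and of the instance, such that:
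\begin{enumerate}
\item[(S1)] on $Q_\Omega$, the jets of the three functions $g_{\Omega,a}$ are at least $\eta$ apart;
\item[(S2)] on the segment that joins $Q_\Omega$ to $Q_{\Omega'}$ perpendicularly through the center of a door, the jet of each sheet joined by that door is at least $\eta$ away from those of the other two sheets.
\end{enumerate}
Indeed, the jets in question are distinct inside the cells, and the values are distinct at the center of the door. Without the term in $\beta$ there are finitely many possible triples of functions on a cell, so compactness gives $\eta$. On cells where $\beta$ is present, the values alone are separated, and that term only increases their differences.

Finally, the three heights differ by at least $\beta$. For large $N$, this is bounded below outside a fraction $\eps/2$ of the area of $\Sigma$, which gives the constant $c$ in (i).

\subsubsection{The data determine the surfaces}

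\begin{lem}\label{lem:stable}
Let $\kappa\ge\kappa_0$. Suppose that $(S_k)\in\cF_N$ and another triple $(S_k')$ are both $(\kappa,r)$-fits to the same data, with $\kappa r\le\eta(\sigma)N^{-m-1}/C$. Then, after reordering, each $S_k'$ is the graph of a $C^1$ function $f_k'$ with gradient bounded by $C$, and $|f_k'-f_k|\le C\kappa r$ on every $Q_\Omega$. The constant $C$ is absolute.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:reach}(d), a tangent plane of either fit satisfies the assumption of Lemma~\ref{lem:rigid}, rescaled, with an absolute constant $b$. We apply that lemma with the other fit. It shows that every point of either triple is within $C\kappa r^2$ of a point of the other triple, with tangent subspaces within $C\kappa r$.

In particular, $S_k'$ lies near $\Sigma$ and meets the normal lines at an angle of at least $\pi/4$. Its projection to $\Sigma$ is a local diffeomorphism of compact surfaces, hence a covering. By Lemma~\ref{lem:reach}(a), two points in the same fiber are at least $1/\kappa$ apart. But at a corner of a cell where $\beta=0$, all the $f_k$ vanish, so the fiber has diameter at most $C\kappa r^2<1/\kappa$. Thus $S_k'$ is the graph of a $C^1$ function $f_k'$ with bounded gradient. By Lemma~\ref{lem:reach}(b), this gradient is $C\kappa$-Lipschitz.

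It follows that, at every point, the set of jets of the $f_k'$ and the set of jets of the $f_k$ are within Hausdorff distance $C\kappa r$. After multiplying by $N^{m+1}$ and passing to the coordinates of the cells, this distance is at most $\eta/3$. Say that $k$ follows a sheet at a point if their jets, so scaled, are within $\eta/3$.

On the sets in (S1) and (S2), the scaled jet of $f_k'$ is either within $\eta/3$ of that of the sheet considered, or at least $2\eta/3$ away. By continuity, the set of $k$ that follow this sheet is constant there. On $Q_\Omega$, these sets are nonempty and disjoint for the three sheets, so each sheet is followed by exactly one $k$. By (S2), joined sheets are followed by the same $k$. We have obtained an assembly, which must be the true one up to a permutation.
\end{proof}

Suppose a triple $(S_k')$ has the same union as $(S_k)$. Choose $\kappa\ge\kappa_0$ such that all six surfaces are in $\cS_2(\kappa)$, and take as data a union of $r$-nets of the six. Letting $r\to0$ and then $\sigma\to0$ in Lemma~\ref{lem:stable}, we see that the triples coincide. This completes the proof of (i).

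For (ii), put $\kappa'=\sqrt N\kappa_0$ and $r'=\sqrt Nr$. Since $n\ge N^{2m+5}$, we have $N^{m+1}\kappa'r'\to0$ as $N\to\infty$. So, on the event of Lemma~\ref{lem:sample}, Lemma~\ref{lem:stable} applies to every $(\kappa',r')$-fit. If a labeling admissible for such a fit is wrong at $i$, then $s_i$ lies either over the complement of the squares $Q_\Omega$, or over a point where two of the $g_{\Omega,a}$ differ by at most $CN^{m+1}\kappa'r'$. Two sheets agree only on a null set and, as above, only finitely many triples of functions need to be considered. So this region has probability at most $\eps/2$ if $\sigma$ is small and $N$ is large. By Hoeffding's inequality, it contains at most $\eps n$ of the $s_i$ with probability at least $1-1/n$. This proves (ii).

\subsubsection{A clustering method finds the satisfying input}

By \citet{VV}, we have $\mathrm{NP}=\mathrm{RP}$ as soon as a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one. We build such an algorithm from the one in (iii).

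\smallskip\noindent
\emph{Sampling.} Given a valid instance, take $N=N_0^2$, or a large constant if that is bigger, and $n=N^p$. Up to a null set, the union of the three surfaces is the union of all the sheets, which we know without knowing the assembly. To sample from it, pick a sheet and a point of its cell uniformly, and accept with probability proportional to the area element. The acceptance probability is bounded below, and all the functions involved can be evaluated to $O(n)$ digits in polynomial time. Except with probability $o(1)$, we thus obtain points within $2^{-n-1}$ of an exact uniform sample. For each point $i$, we also know its cell and its sheet number $a_i$.

Let $J_j$ index the points over the $j$-th reservoir. The reservoirs have equal areas on $\Sigma$ and cover all but a vanishing fraction of it. So, with probability $1-o(1)$,
\begin{equation}\label{counts}
\max_j|J_j|\le2n/M,\qquad\sum_j|J_j|\ge(1-\eps/2)n.
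\end{equation}

\smallskip\noindent
\emph{A short list containing $u$.} Run the clustering algorithm to get $\hat\ell$. Let $\omega$ be a primitive cube root of unity. For $u'\in\Z_3^\mu$ and a permutation $\pi$ of $\Z_3$, compute
\[
W(u',\pi)=\frac1n\sum_{j=1}^M\sum_{i\in J_j}\omega^{\langle u',v_j\rangle-a_i-\pi(\hat\ell_i)}.
\]
List the $u'$ such that $|W(u',\pi)|\ge\eps$ for some $\pi$. If \eqref{counts} fails, return the empty list instead. By Parseval's identity on $\Z_3^\mu$ and \eqref{counts},
\[
\sum_{u'}|W(u',\pi)|^2\le M\sum_j(|J_j|/n)^2\le2,
\]
so the list has at most $12/\eps^2$ elements.

Suppose $\err(\hat\ell,\ell)\le2/3-\eps$, where $\ell$ is the true labeling. Then, for some $\pi$, we have $\pi(\hat\ell_i)=t(\ell_i-\alpha)$ for a fraction at least $1/3+\eps$ of the points. The real part of $\omega^x$ is 1 if $x=0$ in $\Z_3$, and $-1/2$ otherwise. Hence
\[
\operatorname{Re}\ \frac1n\sum_{i=1}^n\omega^{t(\ell_i-\alpha)-\pi(\hat\ell_i)}\ge\frac{3\eps}2.
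\]
By \eqref{sheetcolor}, $t(\ell_i-\alpha)=\langle u,v_j\rangle-a_i$ for $i\in J_j$. Dropping the other terms, of which there are at most $\eps n/2$, gives $|W(u,\pi)|\ge\eps$. So the list contains $u$ with probability at least $2/3-o(1)\ge0.6$.

Repeat this independently, and keep the vectors that appear in more than half of the lists. There are at most $24/\eps^2\le M/2$ of them. They include $u$, except with probability exponentially small in the number of repetitions.

\smallskip\noindent
\emph{Recovering the input.} Let $\Phi$ be a formula in $\nu$ variables with a unique satisfying assignment $w$. For $k=0,1,\dots,\nu$, we maintain a set of at most $M/2$ strings of length $k$ that contains the first $k$ bits of $w$. We start with the empty string.

To go from $k$ to $k+1$, extend each string in both ways, and assign distinct vectors of $\Z_3^\mu$ to the resulting strings. Define $u(w')$ as the vector assigned to the first $k+1$ bits of $w'$, or 0 if there is none. Together with $\Phi$, this is a valid instance of polynomial size. Apply the procedure above with $O(\nu)$ repetitions, and keep the strings whose vectors are returned.

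With probability at least $1/2$, all $\nu$ rounds succeed, and we find $w$ by evaluating $\Phi$ on the final set. This proves (iii) and completes the proof of Theorem~\ref{thm:three}. \qed

\end{document}
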